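\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{enumitem}
\usepackage[page]{appendix}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem*{remark*}{Remark}

\DeclareMathOperator{\col}{col}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{Best Subset Selection under Discrete Designs:\\ The Sharp Recovery Threshold and the Limits of Gaussian Universality}
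\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine, with the exact leading constant, how many observations are needed to recover the support of an $s$-sparse regression vector when the design has i.i.d.\ discrete entries. The nonzero coefficients are unknown real numbers, the noise level is arbitrary, and the dimension $d$ is at least $s^{1+a}$ for some $a>0$. Above the threshold best subset selection succeeds, and below it the worst-case error probability of every method tends to one. The threshold is the larger of a distribution-free term and an arithmetic term $2s\ln(d/s)/(\kappa\ln s)$ that persists without noise. Here $\kappa=1$ for equally spaced levels, however many there are, and $\kappa=q-1$ for almost every choice of $q$ levels. Consequently, the Gaussian threshold is shared by all sub-Gaussian designs at all noise levels exactly when $d\le s^{3/2+o(1)}$. We also locate the sample size at which the subset-separability parameter of a discrete design becomes positive, and find the precision to which continuous covariates can be rounded at no cost.
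\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider support recovery in the linear model
\begin{equation}\label{eq:model}
    Y=X\beta+W,
\end{equation}
with a design $X\in\RR^{n\times d}$ and independent noise $W\sim\mathcal{N}(0,\sigma^2I_n)$, $\sigma\ge0$. The support $\cS$ of $\beta$ has known size $s$. The nonzero coefficients are unknown and have magnitude at least $b$, and $\lambda\coloneqq b^2/\sigma^2\in(0,\infty]$ is the signal-to-noise ratio. Best subset selection returns
\begin{equation}\label{eq:bss}
    \widehat{\cS}_{n,s}\in\underset{\cC\subseteq[d]\colon|\cC|=s}{\arg\min}\ \min_{\gamma\in\RR^s}\|Y-X_\cC\gamma\|^2 .
\end{equation}

For a fixed design, \citet{fedotov} shows that \eqref{eq:bss} succeeds once $n\gtrsim\ln d/(\lambda\,r_{\cS,n})$, where $r_{\cS,n}$ measures the separation of $\cS$ from its competitors. He points out that a random design pays separately for a lower bound on $r_{\cS,n}$, and that the log-combinatorial quantity $L\coloneqq s\ln(d/s)$ enters at this step. He also notes that $r_{\cS,n}>0$ almost surely for $n\ge2s$, provided that the rows have a density. For such designs the log-combinatorial price disappears together with the noise.

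Many designs have no density. Factors in screening experiments take two or three levels, genotypes take three, and any recorded covariate has finite precision. For $\ell_1$ minimization, the phase transition is known to be insensitive to the law of the entries in broad regimes \citep{bayati,oymak}. We ask whether the same holds for best subset selection and for the information-theoretic limit, and what the limit is when it does not.

Our main result answers both questions for i.i.d.\ entries. The threshold for exact recovery is
\begin{equation}\label{eq:threshold}
    n^*\coloneqq\max\Bigg\{
    \underbrace{\frac{2(\sqrt{\ln s}+\sqrt{\ln d})^2}{\lambda}}_{n_1},\quad
    \underbrace{s+\frac{2L}{\ln(1+s\lambda)}}_{n_2},\quad
    \underbrace{\frac{2L}{\kappa\ln s}}_{n_3}
    \Bigg\},
\end{equation}
and best subset selection attains it without knowing $b$, $\sigma$, or the law of the design. That law enters only through a number $\kappa\ge1$, which we call its resolution. For finitely many levels satisfying a mild Diophantine condition, $\kappa$ is the dimension over $\mathbb{Q}$ of the span of their differences. The probabilities of the levels play no role.

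Each term in \eqref{eq:threshold} has precedents. For Gaussian designs, the order of the sample size is studied by \citet{wainwright}, \citet{rad} and \citet{gao}. The necessary conditions of \citet{wang} cover general i.i.d.\ entries. The constant in $n_1$ is the exact recovery boundary of \citet{genovese}, \citet{butucea} and \citet{ndaoud}; see \citet{roy} for best subset selection with very sparse signals. The fraction in $n_2$ is the all-or-nothing threshold of \citet{reeves} for binary signals and Gaussian designs. \citet{scarlett} develop general information-density bounds, which are sharp in several Gaussian linear models with prescribed coefficient values.

For $\kappa=1$, the term $n_3$ is the threshold for noiseless coin weighing, in which $\beta$ is known to be a $0$--$1$ vector \citep{djackov,feige,gebhard}. The closest result that allows real coefficients is due to \citet{ferber}. They determine when every set of $(1-\delta)n$ columns of a random sign matrix is linearly independent. Their theorem concerns exact dependencies and two levels. To our knowledge, no sharp recovery threshold across noise levels was known for a discrete design with unknown real coefficients, even for random signs.

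The difficulty is that a competing subset may use any real coefficients, and a discrete design treats different coefficients very differently. A combination of $s$ sign columns with equal weights lies on a lattice, whereas one with generic weights behaves like a continuous vector. Conditioning on the competitor and applying the Littlewood--Offord inequality gives only $n\ge s+2L/\ln s$ at high signal-to-noise ratio. This condition adds two costs where the truth is their maximum, and it does not see $\kappa$. We instead sort coefficient vectors by the first scale at which the design reveals their arithmetic structure. This is the least common denominator method of \citet{rv08,rv09}, with a denominator adapted to the law of the entries as in \citet{livshyts}. What we add is a count of the structured vectors that yields the exact exponent for every resolution.

Section~\ref{sec:setup} gives the assumptions and defines the resolution. Section~\ref{sec:results} states the bound for one competitor and the two threshold theorems. Section~\ref{sec:discussion} draws consequences for universality, for the choice of levels, and for rounded covariates. The proofs are in the appendices.

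\subsection*{Notation}

We write $[d]\coloneqq\{1,\dots,d\}$ and $\ell\coloneqq\ln s$, and $\|\cdot\|$ is the Euclidean or operator norm. For $\cC\subseteq[d]$, $X_\cC$ and $\beta_\cC$ collect the columns and entries indexed by $\cC$, and $\one_\cC$ is the indicator vector. The orthogonal projector onto $\col(X_\cC)$ is $\Pi_\cC$, and $\Pi_\cC^\perp\coloneqq I_n-\Pi_\cC$. Probabilities refer to both $X$ and $W$ unless stated otherwise. All limits are taken as $s\to\infty$.

\section{Setup}
\label{sec:setup}

Throughout, the entries of $X$ are independent copies of a variable $\xi$, and for fixed constants $K,a>0$,
\begin{equation}\label{eq:assumptions}
    \EE\xi=0,\qquad \EE\xi^2=1,\qquad \EE e^{t\xi}\le e^{K^2t^2/2}\quad(t\in\RR),\qquad d\ge s^{1+a}.
\end{equation}
The parameters $n,d,b,\sigma$ and the law of $\xi$ may depend on $s$. There is no upper bound on $d$. Under \eqref{eq:assumptions},
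\begin{equation}\label{eq:L}
    L\le\ln\binom ds\le L+s=(1+o(1))L,\qquad s\ln d\le(1+1/a)L .
\end{equation}
Let $\mathcal{B}$ be the set of vectors in $\RR^d$ with exactly $s$ nonzero entries, each of magnitude at least $b$.

For a competitor $\cC\ne\cS$ of size $s$, put
\[
    \widehat\Delta_{\cC}\coloneqq\|\Pi_\cC^\perp Y\|^2-\|\Pi_\cS^\perp Y\|^2 .
\]
We count ties as errors, so \eqref{eq:bss} fails when $\widehat\Delta_\cC\le0$ for some $\cC$. The subset-separability parameter of \citet{fedotov} is
\[
    r_{\cS,n}\coloneqq\min_{\cC\ne\cS,\ |\cC|=s}\lambda_{\min}\Big(\tfrac1nX_{\cS\setminus\cC}^T\Pi_\cC^\perp X_{\cS\setminus\cC}\Big).
\]

The relevant feature of $\xi$ is how finely the sum $T_s\coloneqq\xi_1+\dots+\xi_s$ of independent copies fills the line. Let
\[
    \psi(\theta)\coloneqq1-|\EE e^{i\theta\xi}|^2,\qquad
    \Omega_s\coloneqq\inf\big\{\theta\ge s^{-1/4}\colon\psi(\theta)\le\ell^8/s\big\},
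\]
with $\inf\emptyset=\infty$. Away from the origin, the characteristic function of $T_s$ is negligible up to frequency $\Omega_s$. For a fixed $\kappa\in[1,\infty)$, we say that the design has \emph{resolution} $\kappa$ if
\begin{enumerate}[label=(R\arabic*)]
    \item $\Omega_s\ge s^{(\kappa-1)/2-o(1)}$, and
    \item $T_s$ is discrete and its Shannon entropy is at most $(\kappa/2+o(1))\ln s$.
\end{enumerate}
Informally, $T_s$ takes about $s^{\kappa/2}$ values, spread evenly over an interval of length about $\sqrt s$.

The fourth moment of $\xi$ is bounded in terms of $K$, so a Taylor expansion gives $c_0=c_0(K)>0$ with
\begin{equation}\label{eq:psi-local}
    \psi(\theta)\ge\theta^2/2\qquad\text{for }|\theta|\le c_0 .
\end{equation}
Hence $\Omega_s\ge c_0$ for large $s$, and \emph{every} law in \eqref{eq:assumptions} satisfies (R1) with $\kappa=1$. Section~\ref{sec:discussion} computes the resolution of the standard discrete designs.

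\section{Recovery and separability thresholds}
\label{sec:results}

We start with the probability that the design nearly annihilates a vector of a given subspace. Let $\cG$ be the event that $\frac12\sqrt n\le\|Xv\|\le2\sqrt n$ for all unit vectors $v$ with at most $\lceil s/\ell^2\rceil$ nonzero entries. The next lemma is proved in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lemma:key}
    Assume (R1) and fix $A>0$. Let $\cT,\cJ\subseteq[d]$ be disjoint, with $p\coloneqq|\cT|\ge s$, $|\cT\cup\cJ|\le2s$ and $n\ge p$. Let $H$ be the span of the coordinate vectors indexed by $\cT$ and of one fixed vector, possibly zero, supported on $\cJ$. Then, uniformly over these choices and over $\tau\in[s^{-A},1/4]$,
    \begin{equation}\label{eq:key}
        \Pr\Big(\cG\cap\big\{\|Xv\|\le\tau\sqrt n\text{ for some unit }v\in H\big\}\Big)
        \le s^{o(n)}\big(\tau^{\,n-p}+s^{-\kappa n/2}\big).
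    \end{equation}
    Moreover, $\Pr(\cG)\to1$ whenever $n\ge n_3$.
\end{lemma}

The first summand in \eqref{eq:key} is what a Gaussian design would give. The second matches the probability of an exact coincidence $X\one_\cC=X\one_\cS$ for disjoint subsets at resolution $\kappa$. Up to the factor $s^{o(n)}$, no intermediate choice of coefficients does better than these two extremes. Our main theorem follows; its two parts are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{theorem}\label{theorem:main}
    Assume \eqref{eq:assumptions}, fix $\eps\in(0,1)$ and $\kappa\ge1$, and let $n_1,n_2,n_3,n^*$ be as in \eqref{eq:threshold}.
    \begin{enumerate}[label=(\roman*)]
        \item If (R1) holds and $n\ge(1+\eps)n^*$, then
        \[
            \sup_{\beta\in\mathcal{B}}\Pr\{\widehat\cS_{n,s}\ne\cS\}\to0 .
        \]
        \item If $n\le(1-\eps)\max\{n_1,n_2\}$, or if the design has resolution $\kappa$ and $n\le(1-\eps)n_3$, then
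        \[
            \inf_{\widehat\cS}\sup_{\beta\in\mathcal{B}}\Pr\{\widehat\cS\ne\cS\}\to1 ,
        \]
        where the infimum is over all estimators, including randomized ones and those that know $b$, $\sigma$ and the law of $\xi$.
    \end{enumerate}
    In particular, $n^*$ is the sharp threshold for every design of resolution $\kappa$.
\end{theorem}

The three terms correspond to three ways of failing. Below $n_1$, one active covariate can be exchanged for an inactive one. Below $n_2$, the sets of outcomes that different supports explain to within the noise have too much total volume to be disjoint. Below $n_3$, there are more supports than typical values of $X\one_\cS$, and no reduction of the noise helps.

The same lemma gives the discrete counterpart of the fact that $r_{\cS,n}>0$ for continuous designs with $n\ge2s$. The proof is in Appendix~\ref{app:separability}.

\begin{theorem}\label{theorem:separability}
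    Suppose that the design has resolution $\kappa$, let $\cS$ be a given support, and fix $\eps,\delta\in(0,1)$. If $n\le(1-\eps)\max\{2s,n_3\}$, then $\Pr\{r_{\cS,n}=0\}\to1$. If $n\ge(1+\eps)\max\{2s,n_3\}$, then
    \[
        \Pr\Big\{r_{\cS,n}\ge s^{-\delta}\exp\Big(-\frac{2L}{n-2s}\Big)\Big\}\to1 .
    \]
\end{theorem}

\begin{remark*}
    In the second case $L/(n-2s)=O(\ln s)$, so the separability passes from exactly zero to at least a fixed power of $1/s$. When $n^*<2s$ by a constant factor, there is a range of sample sizes in which best subset selection succeeds although $r_{\cS,n}=0$. The reason is that $r_{\cS,n}$ protects all coefficient vectors on $\cS$ at once, whereas $\beta$ is fixed before the design is drawn.
\end{remark*}

\section{Implications for random designs}
\label{sec:discussion}

\subsection{The range of Gaussian universality}

A fixed law with a density has $\Omega_s=\infty$ for large $s$, by \eqref{eq:psi-local} and the Riemann--Lebesgue lemma. It therefore satisfies (R1) for every $\kappa$. If $d$ or $\lambda$ is at most polynomial in $s$, then $n_3\le n_2$ for a large enough $\kappa$. In that case Theorem~\ref{theorem:main} gives the threshold $n_G\coloneqq\max\{n_1,n_2\}$ for all such laws, including the Gaussian.

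For an arbitrary law satisfying \eqref{eq:assumptions}, the theorem places the required sample size between $n_G$ and $\max\{n_G,2L/\ln s\}$. Random signs attain the upper value, by Proposition~\ref{prop:levels} below. Hence $n_G$ is the threshold for all sub-Gaussian designs if and only if $2L/\ln s\le(1+o(1))\,n_G$. This always holds for $\lambda\le s^{o(1)}$.

To see the full picture, take $d=s^{1+a}$ and $\lambda=s^{g}$ with $g\in(-1,\infty]$. Then
\begin{equation}\label{eq:phase}
    \frac{n^*}{s}\to\max\Big\{1+\frac{2a}{1+g},\ \frac{2a}{\kappa}\Big\}.
\end{equation}
If $a\le1/2$, that is, $d\le s^{3/2}$, universality holds at every noise level. If $a>1/2$, it holds exactly for $g\le1/(2a-1)$. Beyond that point a stronger signal still lowers the threshold of a Gaussian design, while that of a two-level design stays at $2as$.

\subsection{Designs with finitely many levels}

Let $\xi$ have a fixed law with $q$ atoms, and let $\kappa$ be the dimension over $\mathbb{Q}$ of the span of their differences. Choose differences $\omega_1,\dots,\omega_\kappa$ that are linearly independent over $\mathbb{Q}$. Call the levels \emph{Diophantine} if $\kappa=1$, or if for some such choice and every $\delta>0$ there is $c_\delta>0$ with
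\begin{equation}\label{eq:diophantine}
    \max_{2\le k\le\kappa}\operatorname{dist}(z\,\omega_k/\omega_1,\ZZ)\ge c_\delta\,z^{-1/(\kappa-1)-\delta}\qquad\text{for all integers }z\ge1 .
\end{equation}
Neither $\kappa$ nor \eqref{eq:diophantine} is affected by centering and scaling. The condition holds for all algebraic levels by the theorem of \citet{schmidt}. By the Borel--Cantelli lemma it also holds, with $\kappa=q-1$, for Lebesgue almost every choice of $q$ levels. Conditions of this type have been used to control characteristic functions in Edgeworth expansions \citep{angst}.

\begin{proposition}\label{prop:levels}
    A design with Diophantine levels has resolution $\kappa$. Moreover, the conclusion of Theorem~\ref{theorem:main}(ii) holds for $n\le(1-\eps)n_3$ under any design matrix, random or not, whose entries take these levels.
\end{proposition}

The proof is in Appendix~\ref{app:examples}. After standardization, signs, binary covariates and genotypes all have $\kappa=1$, and so they have the same threshold. Adding equally spaced levels does not change it, but changing the spacing does. Without noise and for $d\ge s^2$, the levels $\{0,\pm1,\pm\sqrt2\}$ require asymptotically half as many observations as $\{0,\pm1,\pm2\}$. By \eqref{eq:phase}, $q$ generic levels match the Gaussian design at every noise level if and only if $q\ge1+2a$.

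\subsection{Rounded covariates}

Since the law of $\xi$ may depend on $s$, the theorems also apply to covariates recorded with increasing precision.

\begin{proposition}\label{prop:rounding}
    Let $\zeta$ be a fixed sub-Gaussian variable with a density. Let $\xi$ be obtained by rounding $\zeta$ to the nearest multiple of $h=s^{-u+o(1)}$, with $u>0$, and standardizing. Then the design has resolution $1+2u$.
\end{proposition}

This is also proved in Appendix~\ref{app:examples}. For $d=s^{1+a}$ with $a>1/2$, it follows from \eqref{eq:phase} that rounding is free at every noise level if and only if $u\ge a-1/2$. To first order, $\log_2(d/s^{3/2})$ bits of precision per entry are necessary and sufficient.

\section{Conclusion}
\label{sec:conclusion}

A random design can incur a log-combinatorial price for two separate reasons, noise and arithmetic, and the sample size is set by the larger of the two. Best subset selection pays exactly this price, although it uses no information about the arithmetic of the design.

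The results have limits. For laws that have no resolution, Theorem~\ref{theorem:main} still gives upper and lower bounds, but they need not meet outside the range of universality. Dependent entries, entries that vanish with probability tending to one, and dimensions $d=s^{1+o(1)}$ are not covered. We make no claim about computation in polynomial time.

\newpage

\begin{appendices}

We prove the results in the order in which they were stated. The published inequalities that we use are collected in Appendix~\ref{app:auxiliary}.

\section{Additional notation}

For a real random variable $U$, let $Q(U,t)\coloneqq\sup_x\Pr\{|U-x|\le t\}$. The positive constants $c,C$ may change from line to line. They depend only on quantities that are fixed as $s\to\infty$, such as $K,a,\kappa,\eps$. Inequalities are asserted for sufficiently large $s$, and ``with high probability'' means with probability tending to one.

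For a competitor $\cC$ we write
\[
    \cJ\coloneqq\cS\setminus\cC,\qquad \cF\coloneqq\cC\setminus\cS,\qquad m\coloneqq|\cJ|=|\cF|,\qquad x_\cC\coloneqq\|\Pi_\cC^\perp X_\cJ\beta_\cJ\| .
\]
The vector $X_\cJ\beta_\cJ$ has i.i.d.\ entries and is independent of $\Pi_\cC^\perp$, whose rank is at least $n-s$.

\section{Proof of Lemma~\ref{lemma:key}}
\label{app:lemma}

Put $k\coloneqq\lceil s/\ell^2\rceil$. If $n\ge n_3$, then $k\ln d=o(n)$ by \eqref{eq:L}. Lemma~\ref{lemma:singular}(a) with $t^2=2k\ln d$ and a union bound over at most $d^k$ supports give $\Pr(\cG)\to1$. It remains to prove \eqref{eq:key}.

\paragraph{Step 1: near-null vectors are spread.}
A set of at most $2s$ indices splits into at most $4\ell^2$ blocks of size at most $k$. By the Cauchy--Schwarz inequality, on $\cG$,
\begin{equation}\label{eq:norm}
    \|Xv\|\le4\ell\sqrt n\,\|v\|\qquad\text{for all $v$ with at most $2s$ nonzero entries.}
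\end{equation}
Suppose that $\cG$ holds and that $v\in H$ is a unit vector with $\|Xv\|\le\sqrt n/4$. Write $v=v'+v''$, where $v'$ keeps the $k$ entries of largest magnitude. Then
\[
    \tfrac12(1-\|v''\|)\le\tfrac12\|v'\|\le\tfrac14+4\ell\|v''\|,
\]
so $\|v''\|\ge1/(20\ell)$. The entries of $v''$ are at most $\ell/\sqrt s$ in magnitude. Those below $1/(40\ell\sqrt s)$ contribute at most $1/(800\ell^2)$ to $\|v''\|^2$, so at least $s/(800\ell^4)$ entries are not below that value. In particular,
\begin{equation}\label{eq:spread}
    \ell^{-2}\le\sqrt s\,|v_j|\le\ell\qquad\text{for at least $s/\ell^5$ indices $j$.}
\end{equation}
Let $V$ be the deterministic set of unit vectors in $H$ that satisfy \eqref{eq:spread}. It suffices to consider $v\in V$.

\paragraph{Step 2: a gap between frequencies.}
Let $\Omega\coloneqq\min\{\Omega_s,s^{(\kappa-1)/2}\}$ and $D_0\coloneqq\Omega\sqrt s/\ell$. By (R1), $D_0=s^{\kappa/2-o(1)}$. The definition of $\Omega_s$ and \eqref{eq:psi-local} give
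\begin{equation}\label{eq:gap}
    \psi(\theta)\le4\ell^7/s\quad\Longrightarrow\quad|\theta|\le\ell^4/\sqrt s\ \text{ or }\ |\theta|\ge\Omega .
\end{equation}
If $\xi'$ is an independent copy of $\xi$, then $\psi(\theta)=\frac12\EE|e^{i\theta(\xi-\xi')}-1|^2$. Hence $\sqrt\psi$ is even and subadditive. So \eqref{eq:gap} applies to the difference of any two points of
\[
    \mathcal{R}\coloneqq\{\theta\colon\psi(\theta)\le\ell^7/s\}.
\]
It follows that $\mathcal{R}\cap[z\Omega,(z+1)\Omega)$ has diameter at most $\ell^4/\sqrt s$ for every $z\in\ZZ$.

\paragraph{Step 3: the denominator.}
For $v\in V$ define
\[
    D(v)\coloneqq\inf\Big\{\theta\ge\ell^8\colon\sum_j\psi(\theta v_j)\le\ell^2\Big\}\in[\ell^8,\infty].
\]
We claim that $D(v)\ge D_0$. If $D(v)$ is finite, the infimum is attained, and one of the indices in \eqref{eq:spread} has $\psi(D(v)v_j)\le\ell^7/s$. For this index $|D(v)v_j|\ge\ell^6/\sqrt s$. Thus \eqref{eq:gap} gives $|D(v)v_j|\ge\Omega$, and the claim follows from $|v_j|\le\ell/\sqrt s$.

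The characteristic function of $\sum_jv_j\xi_j$ has modulus at most $\exp\{-\frac12\sum_j\psi(\theta v_j)\}$. This is at most $e^{-\ell^2/2}$ for $\ell^8\le|\theta|<D(v)$. Let $1\le D\le\min\{D(v),s^A\}$. Lemma~\ref{lemma:concentration}(a) gives
\[
    Q\Big(\sum_jv_j\xi_j,\ \frac{\ell^6}{D}\Big)\le C\Big(\frac{\ell^{14}}{D}+e^{-\ell^2/2}\Big)\le\frac{C\ell^{14}}{D}.
\]
By Lemma~\ref{lemma:projection}(a), applied with the identity projector,
\begin{equation}\label{eq:single}
    \Pr\{\|Xv\|\le\ell^6\sqrt n/D\}\le(C\ell^{14}/D)^n .
\end{equation}

\paragraph{Step 4: vectors with $D(v)\ge1/\tau$.}
A maximal $\tau$-separated subset of this part of $V$ has at most $(3/\tau)^{p+1}$ elements. If $\cG$ holds and one of these vectors has $\|Xv\|\le\tau\sqrt n$, then by \eqref{eq:norm} some element $v^*$ of the subset has $\|Xv^*\|\le\ell^6\tau\sqrt n$. By \eqref{eq:single} with $D=1/\tau$, the probability of this is at most
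\[
    (3/\tau)^{p+1}(C\ell^{14}\tau)^n=s^{o(n)}\tau^{\,n-p}.
\]

\paragraph{Step 5: vectors with $D(v)<1/\tau$.}
By Step 3, these lie in $O(\ell)$ classes $V_D\coloneqq\{v\in V\colon D\le D(v)<2D\}$, where $D=2^iD_0\le1/\tau$ and $i\ge0$. For $v\in V_D$ let $w\coloneqq D(v)v$. Then $D\le\|w\|<2D$ and $\sum_j\psi(w_j)\le\ell^2$, so at most $s/\ell^5$ entries of $w$ lie outside $\mathcal{R}$. Assign to $v$ a code consisting of:
\begin{enumerate}[label=(\alph*)]
    \item the integer vector $z=(\lfloor w_j/\Omega\rfloor)_{j\in\cT}$;
    \item the set of $j\in\cT$ with $w_j\notin\mathcal{R}$, and the integers $\lfloor\sqrt s\,w_j\rfloor$ for these $j$;
    \item the integer part of the coordinate of $w_\cJ$ along a unit vector spanning its fixed line, if that line is nontrivial.
\end{enumerate}
Since $p\ge s$, we have $\|z\|_1\le2D\sqrt p/\Omega+p\le3pD/D_0$. The number of points of $\ZZ^p$ with $\ell_1$ norm at most an integer $R$ is at most $2^p\binom{R+p}{p}$. So (a) has at most $(CD/D_0)^p$ values. Items (b) and (c) have at most $2^{2s}(5D\sqrt s)^{s/\ell^5+1}\le C^s$ values, because $D\le s^A$.

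Suppose that $v$ and $\tilde v$ have the same code. By Step 2 and item (b), $|w_j-\tilde w_j|\le\ell^4/\sqrt s$ for all $j\in\cT$. By item (c), $\|w_\cJ-\tilde w_\cJ\|\le1$. Hence $\|w-\tilde w\|\le2\ell^4$ and $\|v-\tilde v\|\le4\ell^4/D$.

Choose one representative in $V_D$ for each code that occurs. If $\cG$ holds and $v\in V_D$ has $\|Xv\|\le\tau\sqrt n\le\sqrt n/D$, then \eqref{eq:norm} shows that its representative has $\|Xv^*\|\le\ell^6\sqrt n/D$. By \eqref{eq:single}, the probability of this is at most
\[
    C^s\Big(\frac{D}{D_0}\Big)^{p}\Big(\frac{C\ell^{14}}{D}\Big)^n\le\Big(\frac{C\ell^{14}}{D_0}\Big)^n=s^{-\kappa n/2+o(n)},
\]
where we used $n\ge p\ge s$ and $D\ge D_0$. Summing over the classes and adding the bound of Step 4 proves \eqref{eq:key}. \qed

\section{Proof of Theorem~\ref{theorem:main}(i)}
\label{app:upper}

Fix an arbitrary sequence of vectors $\beta\in\mathcal{B}$. By passing to subsequences, we may assume that either $s\lambda\to\infty$ or $s\lambda$ is bounded. The hypothesis gives
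\begin{equation}\label{eq:hyp}
    n-s\ge\frac{\eps n}{1+\eps},\qquad
    \frac{n-s}{2}\ln(1+s\lambda)\ge(1+\eps)L,\qquad
    \frac{\kappa n}{2}\ln s\ge(1+\eps)L .
\end{equation}
If $\widehat\Delta_\cC\le0$, then
\begin{equation}\label{eq:tube}
    \|\Pi_\cC^\perp(X_\cJ\beta_\cJ+W)\|\le\|W\| .
\end{equation}
With high probability $\|W\|\le2\sigma\sqrt n$, and on this event \eqref{eq:tube} implies
\begin{equation}\label{eq:close}
    x_\cC\le4\sigma\sqrt n .
\end{equation}

\subsection{The case $s\lambda\to\infty$}

\paragraph{Competitors with $m\le\eta s$.}
The constant $\eta>0$ is chosen below. We first condition on $X$ and use a version of Lemma 3.1 of \citet{fedotov}. Since $\|\Pi_\cS W\|\ge\|\Pi_{\cS\cap\cC}W\|$,
\[
    \widehat\Delta_\cC\ge x_\cC^2+2\langle W,\Pi_\cC^\perp X_\cJ\beta_\cJ\rangle-\|(\Pi_\cC-\Pi_{\cS\cap\cC})W\|^2 .
\]
The last projector has rank at most $m$. For $\sigma>0$, the Gaussian tail bound and $\EE e^{\chi^2_m/4}=2^{m/2}$ give
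\[
    \Pr\{\widehat\Delta_\cC\le0\mid X\}\le e^{-x_\cC^2/(32\sigma^2)}+2^{m/2}e^{-x_\cC^2/(8\sigma^2)} .
\]
So the conditional probability is at most $2d^{-4m}$ when $x_\cC^2>128\sigma^2m\ln d$. This conclusion also holds for $\sigma=0$. There are at most $d^{2m}$ competitors with a given $m$, so it suffices to show that
\begin{equation}\label{eq:near}
    \Pr\{x_\cC^2\le128\sigma^2m\ln d\}\le2d^{-4m}\qquad\text{for }1\le m\le\eta s .
\end{equation}

Put $\mu\coloneqq s\min\{\lambda,1\}$, which tends to infinity. By \eqref{eq:L}, \eqref{eq:hyp} and the monotonicity of $x/\ln(1+x)$,
\begin{equation}\label{eq:mu}
    \min\Big\{\frac{n\lambda}{\ln d},\ \frac{n}{\ln d}\Big\}\ge\frac{c\mu}{\ln\mu},\qquad n\ln\mu\ge c\,s\ln d .
\end{equation}
First let $m\le c_1n/\ln d$ for a small constant $c_1$. By Lemma~\ref{lemma:projection}(b), $x_\cC^2>(n-s)mb^2/4$ outside an event of probability at most $2e^{-c(n-s)}\le2d^{-4m}$. Since $n\lambda/\ln d\to\infty$, this proves \eqref{eq:near} for such $m$.

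Now let $m>c_1n/\ln d$ and put $t^2\coloneqq128\sigma^2m\ln d/(n-s)$. Lemma~\ref{lemma:concentration}(b) and \eqref{eq:mu} give
\[
    Q\Big(\sum_{j\in\cJ}\beta_j\xi_j,\ t\Big)\le C\Big(\frac1{\sqrt m}+\sqrt{\frac{\ln d}{n\lambda}}\Big)\le C\sqrt{\frac{\ln\mu}{\mu}} .
\]
By Lemma~\ref{lemma:projection}(a) and \eqref{eq:mu}, the probability in \eqref{eq:near} is at most $\mu^{-(n-s)/4}\le d^{-c_2s}$, where $c_2\in(0,1)$ does not depend on $\eta$. Taking $\eta\coloneqq c_2/4$ proves \eqref{eq:near}.

\paragraph{Competitors with $m>\eta s$.}
There are at most $e^{(1+o(1))L}$ of them, and we rule out \eqref{eq:close} for all of them.

If $\lambda\le1$, Lemmas~\ref{lemma:projection}(a) and~\ref{lemma:concentration}(b) with $t=4\sigma\sqrt{n/(n-s)}$ bound the probability of \eqref{eq:close} by $(C/\sqrt{s\lambda})^{n-s}$. By \eqref{eq:hyp}, this is at most $e^{-(1+\eps-o(1))L}$.

If $\lambda>1$, then \eqref{eq:close} provides $\gamma$ with $\|X_\cJ\beta_\cJ-X_\cC\gamma\|\le4\sigma\sqrt n$. The vector $(\beta_\cJ,-\gamma)$ has norm at least $b\sqrt{\eta s}$. After normalizing it, we can apply Lemma~\ref{lemma:key} with
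\[
    \cT=\cC,\qquad A=\kappa(1+\eps)/\eps,\qquad \tau=\max\big\{4/\sqrt{\eta s\lambda},\ s^{-A}\big\}.
\]
Here $A(n-s)\ge\kappa n$ and $n\ln s=O\big((n-s)\ln(1+s\lambda)\big)$. So \eqref{eq:hyp} bounds the probability that both $\cG$ and \eqref{eq:close} hold by $e^{-(1+\eps-o(1))L}$. The union bound and $\Pr(\cG)\to1$ complete this case.

\subsection{The case of bounded $s\lambda$}

Rescale so that $\sigma=1$ and $b^2=\lambda$, and let $s\lambda\le M$. By \eqref{eq:hyp}, $n\ge cs\ln d$. In particular $s=o(n)$.

\paragraph{Competitors with $m\le\eta n/\ln d$.}
Here $\eta>0$ is a new small constant. There are at most $2e^{\eta n}$ sets $\cF$ with $|\cF|\le\eta n/\ln d$, and they include the singletons. Apply Lemma~\ref{lemma:singular}(a) with $t^2=2\eta n$. With high probability, the singular values of all the matrices $X_{\cS\cup\cF}$ lie between $(1-\delta)\sqrt n$ and $(1+\delta)\sqrt n$, where $\delta=C\sqrt\eta$. Condition on such a design.

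Let $\hat\beta$ be the least squares estimator on $\cS$ and let $R\coloneqq\Pi_\cS^\perp W$. The variables $\hat\beta_j-\beta_j$ and $\langle X_k,R\rangle$ are centered Gaussian, with variances at most $(1-\delta)^{-2}/n$ and $(1+\delta)^2n$. Since $N\,\Pr\{|\mathcal{N}(0,1)|>\sqrt{2\ln N}\}\to0$ as $N\to\infty$, with high probability
\[
    \min_{j\in\cS}\sqrt n\,|\hat\beta_j|\ge\alpha\coloneqq\sqrt{n\lambda}-\frac{\sqrt{2\ln s}}{1-\delta},\qquad
    \max_k|\langle X_k,R\rangle|\le(1+\delta)\sqrt{2n\ln d}.
\]
As $n\ge(1+\eps)n_1$, we can fix $\eta$ so small that $\alpha>(1+\delta)(1-\delta)^{-2}\sqrt{2\ln d}$. Then for every $\gamma$ supported on $\cC$,
\begin{align*}
    \|Y-X\gamma\|^2-\|R\|^2
    &=\|X(\hat\beta-\gamma)\|^2-2\langle R,X_\cF\gamma_\cF\rangle\\
    &\ge(1-\delta)^2\big(m\alpha^2+n\|\gamma_\cF\|^2\big)-2(1+\delta)\sqrt{2mn\ln d}\,\|\gamma_\cF\|\\
    &\ge m\Big[(1-\delta)^2\alpha^2-\frac{(1+\delta)^2}{(1-\delta)^2}\,2\ln d\Big]>0 .
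\end{align*}
Hence $\widehat\Delta_\cC>0$ for all these competitors.

\paragraph{Competitors with $m>\eta n/\ln d$.}
Now $m\ge cs$, and $\nu\coloneqq1+m\lambda$ lies in $[1+2\eta,1+M]$. The number of competitors with a given $m$ is at most $2^s(ed/m)^m\le e^{(1+o(1))mL/s}$. By concavity of the logarithm and \eqref{eq:hyp},
\[
    \tfrac n2\ln\nu\ge(1+\eps)\,mL/s .
\]
It therefore suffices to find, for each fixed $\delta\in(0,1)$, an event $\mathcal{E}$ of high probability such that
\begin{equation}\label{eq:far}
    \Pr\big(\mathcal{E}\cap\{\widehat\Delta_\cC\le0\}\big)\le\nu^{-n/2}e^{2\delta n}
\end{equation}
for all these competitors. Indeed, $\ln\nu$ is bounded away from zero. So for small $\delta$ the right side of \eqref{eq:far} is at most $e^{-(1+\eps/2)mL/s}$, and the sum over all competitors is at most $se^{-cL}\to0$.

Include $\|W\|^2\le(1+\delta)n$ and $\|X_\cS\|\le2\sqrt n$ in $\mathcal{E}$. Suppose first that $|\beta_j|>s^{-1/8}$ for at least $\sqrt s$ indices of $\cJ$. Then Lemmas~\ref{lemma:projection}(a) and~\ref{lemma:concentration}(b) bound the probability of \eqref{eq:close} by $(Cs^{-1/8})^{n-s}$, which implies \eqref{eq:far}.

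Otherwise, the indices of $\cJ$ with $|\beta_j|\le s^{-1/8}$ carry a sum of squares of at least $(m-\sqrt s)\lambda=m\lambda-o(1)$. Adding them one at a time, we obtain a subset $\cJ'$ of them, determined by $\cJ$, with $\|\beta_{\cJ'}\|^2=m\lambda+o(1)$. The vector $Z_\cJ\coloneqq X_{\cJ'}\beta_{\cJ'}+W$ has i.i.d.\ entries with a density $f_\cJ\le1$. By the Berry--Esseen theorem and Scheff\'e's lemma, the $L^1$ distance between $f_\cJ$ and the $\mathcal{N}(0,\nu)$ density tends to zero, uniformly in $\cJ$. Consequently
\[
    \int f_\cJ^{1+\delta}=(2\pi\nu)^{-\delta/2}(1+\delta)^{-1/2}+o(1).
\]
Markov's inequality for the $\delta$th power and $\ln(1+\delta)\ge\delta-\delta^2/2$ show that
\begin{equation}\label{eq:typical}
    \prod_{i=1}^nf_\cJ(Z_{\cJ,i})\le(2\pi e\nu)^{-n/2}e^{\delta n}
\end{equation}
fails with probability at most $e^{-\delta^2n/2}$. There are at most $2^s=e^{o(n)}$ sets $\cJ$, so we may include \eqref{eq:typical} in $\mathcal{E}$ for all such $\cJ$. On $\mathcal{E}$ we also have $\|Z_\cJ\|\le C\sqrt n$.

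Condition on the columns outside $\cJ'$, which are independent of $Z_\cJ$. On $\mathcal{E}$, inequality \eqref{eq:tube} places $Z_\cJ$ within distance $\sqrt{(1+\delta)n}$ of a fixed affine subspace of dimension $s$. By \eqref{eq:volume}, the set of such points with norm at most $C\sqrt n$ has volume at most
\[
    \Big(\frac{2\pi e(1+\delta)n}{n-s}\Big)^{(n-s)/2}\Big(\frac{Cn}{s}\Big)^{s/2}\le(2\pi e)^{n/2}e^{\delta n}.
\]
Multiplying this volume by the density bound \eqref{eq:typical} gives \eqref{eq:far}. \qed

\section{Proof of Theorem~\ref{theorem:main}(ii)}
\label{app:lower}

We draw $\cS$ uniformly at random, independently of $X$, and show that the average success probability of any estimator tends to zero. An estimator may ignore rows, so it suffices to treat $n=\lfloor(1-\eps)n_i\rfloor$ for the relevant $i$, and we may decrease $\eps$.

By passing to subsequences, assume that $s\lambda$ converges in $[0,\infty]$. If $s\lambda\to\infty$, then $n_1=o(n_2)$. If $s\lambda\to0$, then $n_2\le(1+o(1))n_1$. So we need to treat $n_1$ only for bounded $s\lambda$, and $n_2$ only for $s\lambda$ bounded away from zero.

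We use a standard counting bound. Let $p_\cS$ be the density of the observation given $(X,\cS)$ with respect to a measure $\operatorname{vol}$, with $p_\cS=\infty$ if there is none. For any set $\cY$ not depending on $\cS$ and any $\bar p>0$,
\begin{equation}\label{eq:counting}
    \Pr\{\widehat\cS=\cS\}\le\Pr\{Y\notin\cY\}+\Pr\{p_\cS(Y)>\bar p\}+\bar p\operatorname{vol}(\cY)\,e^{-L}.
\end{equation}
Indeed, given $X$, the probability of success outside the first two events is at most
\[
    \binom ds^{-1}\int_\cY\bar p\sum_{|\cC|=s}\Pr\{\widehat\cS=\cC\mid X,y\}\,d\!\operatorname{vol}(y),
\]
and the sum is at most one.

\subsection{The term $n_3$}

Let $\beta=b\one_\cS$ and give the estimator the vector $X\one_\cS$, from which it can simulate $Y$. The entries of this vector are independent copies of $T_s$. Let $\pi$ be the probability mass function of $T_s$. With $\Omega$ as in Appendix~\ref{app:lemma}, Lemma~\ref{lemma:concentration}(a), \eqref{eq:psi-local} and (R1) give
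\[
    \max_t\pi(t)\le\frac C\Omega\int_{-\Omega}^{\Omega}e^{-s\psi(\theta)/2}\,d\theta\le\frac{C}{\Omega\sqrt s}+Ce^{-\ell^8/2}=s^{-\kappa/2+o(1)} .
\]
Thus $-\ln\pi(T_s)$ is always at least $(\kappa/2-o(1))\ell$, and by (R2) its mean is at most $(\kappa/2+o(1))\ell$. Apply Markov's inequality to the sum, over the rows, of its excess over the lower bound. It shows that with high probability $X\one_\cS$ belongs to
\[
    \cY\coloneqq\Big\{y\colon\prod_i\pi(y_i)\ge s^{-(1+\eps)\kappa n/2}\Big\}.
\]
This set has at most $s^{(1+\eps)\kappa n/2}\le e^{(1-\eps^2)L}$ elements. Now apply \eqref{eq:counting} with the counting measure and $\bar p=1$.

\subsection{The term $n_2$}

Suppose first that $s\lambda$ has a finite positive limit. Then $n_2=(1+o(1))\,2L/\ln(1+s\lambda)$ and $n=O(L)$. Take $\sigma=1$ and $\beta=b\one_\cS$. By Chebyshev's inequality, with high probability
\[
    \|Y\|^2\le(1+o(1))(1+s\lambda)n,\qquad p_\cS(Y)=(2\pi)^{-n/2}e^{-\|W\|^2/2}\le(2\pi e)^{-n/2}e^{o(n)} .
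\]
Let $\cY$ be the corresponding ball. By \eqref{eq:volume}, the last term of \eqref{eq:counting} is at most $(1+s\lambda)^{n/2}e^{o(n)-L}\to0$.

Suppose next that $s\lambda\to\infty$, so that $n=o(L)$. By passing to a subsequence and decreasing $\eps$ if necessary, we may assume that $n/s$ stays bounded away from one. Take $b=1$ and draw the nonzero coefficients independently and uniformly from $[1,2]$. Their joint density is at most $C^s$ times the standard Gaussian density. Hence
\[
    \sup_yp_\cS(y)\le C^s\det(\sigma^2I_n+X_\cS X_\cS^T)^{-1/2}.
\]
Apply Lemma~\ref{lemma:singular}(b) to $X_\cS$ or to its transpose. With high probability, the determinant is at least $(cs)^n$ if $n<s$, and at least $(cs)^s\sigma^{2(n-s)}$ if $n>s$. The second case occurs only when $\sigma>0$.

Since $\sigma^2=o(s)$, with high probability $Y$ lies in a fixed ball of radius $C\sqrt{ns}$, whose volume is at most $(Cs)^{n/2}$. If $n<s$, the last term of \eqref{eq:counting} is at most $C^se^{-L}$. If $n>s$, it is at most
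\[
    C^n(s\lambda)^{(n-s)/2}e^{-L}\le e^{-\eps L+o(L)} .
\]
Both bounds tend to zero.

\subsection{The term $n_1$}

Here $s\lambda$ is bounded, so $\ln d=o(n)$. Take $\sigma=1$ and $\beta=b\one_\cS$. The Bayes rule minimizes $\|Y-bX\one_\cC\|$ over $\cC$. It suffices to show that, with high probability, some exchange of $j\in\cS$ for $k\notin\cS$ strictly lowers this norm.

Given $W$, the variables $U_k\coloneqq\langle W,X_k\rangle/\sqrt n$ are i.i.d. By \eqref{eq:assumptions}, $|\ln\EE e^{x\xi}-x^2/2|\le C|x|^3$ for all real $x$. With high probability, $\|W\|^2=(1+o(1))n$ and $\sum_i|W_i|^3\le2n$. For such $W$, for $N\in\{s,d-s\}$ and for each fixed $t$,
\[
    \frac1{\ln N}\ln\EE\big[e^{t\sqrt{\ln N}\,U_k}\,\big|\,W\big]=\frac{t^2\|W\|^2}{2n}+O\Big(\sqrt{\frac{\ln N}{n}}\Big)\to\frac{t^2}{2}.
\]
Fix $\delta\in(0,1)$. By the G\"artner--Ellis theorem \citep[Theorem 2.3.6]{dembo}, each of the events $\{\pm U_k>(1-\delta)\sqrt{2\ln N}\}$ has conditional probability at least $N^{-(1-\delta)^2-o(1)}$. So with high probability there are $j\in\cS$ and $k\notin\cS$ with
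\[
    U_k-U_j\ge(1-\delta)\big(\sqrt{2\ln s}+\sqrt{2\ln(d-s)}\big).
\]
Lemma~\ref{lemma:singular}(a) with $t^2=3\ln d$ gives $\|X_j-X_k\|^2=(2+o(1))n$ for all pairs, with high probability. Therefore
\[
    \|W+b(X_j-X_k)\|^2-\|W\|^2=2\sqrt{n\lambda}\,\Big[(1+o(1))\sqrt{n\lambda}-(U_k-U_j)\Big].
\]
Since $\sqrt{n\lambda}\le\sqrt{1-\eps}\,(\sqrt{2\ln s}+\sqrt{2\ln d})$, this is negative when $\delta$ is small enough. \qed

\section{Proof of Theorem~\ref{theorem:separability}}
\label{app:separability}

Suppose that $n\le(1-\eps)n_3$. The columns of $X$ are exchangeable. So the probability that $X\one_\cC\ne X\one_\cS$ for all competitors is the same for the given support and for a uniformly random one. On this event the support can be decoded from $X$ and $X\one_\cS$, so its probability tends to zero by Appendix~\ref{app:lower}. If $X\one_\cC=X\one_\cS$, then $\Pi_\cC^\perp X\one_\cJ=0$, and hence $r_{\cS,n}=0$.

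Suppose that $n\le2(1-\eps)s$, and fix $\cC$ disjoint from $\cS$. It suffices to show that $\Pi_\cC^\perp$ has rank less than $s$. This is clear if $n<s$. If $n\ge s$, Lemma~\ref{lemma:singular}(b) shows that the first $\lfloor(1-\eps)s\rfloor$ columns of $X_\cC$ are linearly independent with high probability. The rank is then at most $(1-\eps)s+1<s$.

Finally, let $n\ge(1+\eps)\max\{2s,n_3\}$. Each union $\cS\cup\cC$ is contained in a set $\cT\supseteq\cS$ of size $2s$, and there are at most $e^{L+s}$ such sets. For a unit vector $u$,
\[
    \|\Pi_\cC^\perp X_\cJ u\|=\min_\gamma\|X_\cJ u-X_\cC\gamma\|,
\]
which is at least the smallest singular value of $X_\cT$. Put $\tau\coloneqq s^{-\delta/2}e^{-L/(n-2s)}$. Since $n-2s\ge cn\ge cn_3$, we have $\tau\ge s^{-A}$ for a constant $A$. Apply Lemma~\ref{lemma:key} to the coordinate subspace of each $\cT$, with $p=2s$. It gives
\[
    \Pr\{r_{\cS,n}<\tau^2\}\le\Pr(\cG^c)+e^{L+s}s^{o(n)}\big(e^{-L}s^{-\delta(n-2s)/2}+s^{-\kappa n/2}\big)\to0 . \qed
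\]

\section{Proofs of Propositions~\ref{prop:levels} and~\ref{prop:rounding}}
\label{app:examples}

We use the standard fact that an integer-valued variable with variance $v$ has entropy at most $\frac12\ln\big(2\pi e(v+1/12)\big)$.

\subsection{Finitely many levels}

Let $x_0$ be one of the levels. The differences of the levels generate a free abelian group of rank $\kappa$. In a basis of this group, $T_s-sx_0$ has $\kappa$ integer coordinates, each with variance $O(s)$. This proves (R2).

For (R1) we may assume that $\kappa\ge2$. From $\psi(\theta)=\EE[1-\cos\theta(\xi-\xi')]$ we get
\[
    \psi(\theta)\ge c\max_{k\le\kappa}\operatorname{dist}\big(\theta\omega_k/2\pi,\ZZ\big)^2 .
\]
Put $t\coloneqq\ell^4/\sqrt s$, and suppose that $\theta\ge s^{-1/4}$ and $\psi(\theta)\le t^2$. Then $\theta\omega_1/2\pi=z+O(t)$ for an integer $z$, and $z\ne0$ because $t=o(s^{-1/4})$. It follows that $\operatorname{dist}(z\omega_k/\omega_1,\ZZ)\le Ct$ for every $k$. Since $\delta$ in \eqref{eq:diophantine} is arbitrary, $|z|\ge s^{(\kappa-1)/2-o(1)}$. This proves (R1).

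For the last claim, let $X$ be any matrix with these levels, let $\cS$ be uniformly random, and let $\beta=b\one_\cS$. The vector $X\one_\cS$ is determined by $\kappa n$ integer coordinates. Each is a sum of $s$ bounded terms sampled without replacement, so it has variance $O(s)$. By Markov's inequality, with probability at least $1-1/\ell$ the coordinate vector lies in a ball of radius $\sqrt{Cns\ell}$ that depends only on $X$. By \eqref{eq:volume}, this ball contains at most $(Cs\ell)^{\kappa n/2}\le e^{(1-\eps+o(1))L}$ integer points. Now apply \eqref{eq:counting}, conditionally on $X$, with the counting measure. \qed

\subsection{Rounding}

We may assume that $\zeta$ is standardized, at the cost of a shift and a fixed rescaling of the grid. Rounding moves $\zeta$ by at most $h\to0$. So \eqref{eq:assumptions} holds with a fixed $K$, and the final standardization rescales by $1+o(1)$.

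The sum $T_s$ is an affine image of an integer-valued variable with variance $O(s/h^2)$. This gives (R2) with $\kappa=1+2u$.

Because $\zeta$ has a density, there is $c>0$ with $|\EE e^{i\theta\zeta}|\le1-2c$ for all $|\theta|\ge c_0/2$. Rounding changes the characteristic function by at most $|\theta|h$. Hence $\psi(\theta)\ge c$ for $c_0\le\theta\le c/(2h)$. Together with \eqref{eq:psi-local}, this gives $\Omega_s\ge c/(2h)=s^{u-o(1)}$, which is (R1). \qed

\section{Auxiliary bounds}
\label{app:auxiliary}

A Euclidean ball of radius $R$ in $\RR^k$ has volume at most
\begin{equation}\label{eq:volume}
    (2\pi eR^2/k)^{k/2}.
\end{equation}
In the following lemmas, $\xi_1,\xi_2,\dots$ are independent copies of a variable satisfying \eqref{eq:assumptions}. The constants depend only on $K$, unless indicated otherwise.

\begin{lemma}\label{lemma:singular}
    Let $M$ be an $n\times k$ matrix whose entries are independent copies of $\xi$.
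    \begin{enumerate}[label=(\alph*)]
        \item \citep[Theorem 4.6.1]{vershynin} For $t\ge0$, with probability at least $1-2e^{-t^2}$, we have $\big|\|Mv\|-\sqrt n\big|\le C(\sqrt k+t)$ for all unit vectors $v$.
        \item \citep{rv09} If $n\ge(1+\delta)k$, then the smallest singular value of $M$ is at least $c\sqrt n$ with probability at least $1-2e^{-cn}$, where $c=c(\delta,K)>0$.
    \end{enumerate}
\end{lemma}

\begin{lemma}\label{lemma:projection}
    Let $U\in\RR^n$ have i.i.d.\ entries, and let $\Pi$ be a fixed orthogonal projector of rank at least $k\ge1$.
    \begin{enumerate}[label=(\alph*)]
        \item \citep{rv15} For $t\ge0$, $\Pr\{\|\Pi U\|\le t\sqrt k\}\le\big(C\,Q(U_1,t)\big)^k$.
        \item \citep{rv13} If $U_1$ is distributed as $\sum_jw_j\xi_j$ with $w\ne0$, then $\Pr\{\|\Pi U\|\le\frac12\|w\|\sqrt k\}\le2e^{-ck}$.
    \end{enumerate}
\end{lemma}

The sources treat rank exactly $k$. A larger rank only increases $\|\Pi U\|$, as one sees by passing to a $k$-dimensional subspace of the range.

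The last lemma contains the inequalities of Esseen and of Kolmogorov and Rogozin; see \citet{petrov}. Part (b) uses $Q(\xi,c)\le1-c$, which follows from \eqref{eq:assumptions} and the Paley--Zygmund inequality.

\begin{lemma}\label{lemma:concentration}
    \begin{enumerate}[label=(\alph*)]
        \item For any real random variable $U$ and $t>0$, $Q(U,t)\le Ct\int_{-1/t}^{1/t}|\EE e^{i\theta U}|\,d\theta$.
        \item If $|w_j|\ge w_0>0$ for at least $m$ indices, then $Q\big(\sum_jw_j\xi_j,\,t\big)\le C(1+t/w_0)/\sqrt m$ for all $t\ge0$.
    \end{enumerate}
\end{lemma}

\end{appendices}

\end{document}
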